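# Dynamic Online Learning from Frank-Wolfe Vertices Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online Frank-Wolfe tracks drifting smooth convex losses while using very little of each one: it needs only the minimizer of the linearized loss, the Frank-Wolfe vertex. We ask whether a learner that knows the feasible set and has unlimited computation can make better use of this information. Consider $T$ rounds with loss variation at most $V$. On a norm ball, the Frank-Wolfe dynamic regret $\sqrt{TV}$ is minimax optimal for deterministic learners if and only if the ball is not smooth. The lower bound holds on every polygon, even when the Frank-Wolfe gap is also revealed. On a tetrahedron in $\mathbb R^3$, and on $\ell_1$ and nuclear-norm balls, it holds for randomized learners too: we construct two loss distributions that favor distant actions but whose vertices have exactly the same law at every action. Finally, on a high-dimensional $\ell_1$ ball, every learner is matched up to constants, at all $V\ge1$ simultaneously, by Frank-Wolfe with some constant step size.**

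***Index Terms*—Online learning, Frank-Wolfe algorithm, dynamic regret, lower bounds.**

## I. Introduction

When data drift, a learner must keep moving toward a minimizer that is itself moving. The Frank-Wolfe method [4] suits this task because each update solves one linear program in place of a projection. Kalhan et al. [1] showed that a single such update per round, with a constant step size, can track a non-stationary problem.

Their update also saves information. Without momentum, which is the case their exact-gradient proof treats, it depends on the loss only through the solution of the linear program. They describe the resulting direction as collinear with the gradient. On a set with corners, however, it is a coarse quantization of the gradient: on a tetrahedron it carries two bits. We ask what this quantization costs, and whether constant-step averaging is the best use of what remains.

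**Dynamic Regret:** At time $t$, a learner selects $x_t$ in a convex set $\mathcal X$ and incurs a convex loss $F_t(x_t)$. The dynamic regret and the loss variation are

$$
\mathbf{Reg}_T^D=\sum_{t=1}^T\Big(F_t(x_t)-\min_{\mathcal X}F_t\Big),\qquad V_T=\sum_{t=2}^T\sup_{\mathcal X}|F_t-F_{t-1}|. \tag{1}
$$

**Related Work:** With step size $T^{-1/2}$, the bound of [1] is $\mathcal O(\sqrt T(1+V_T+\sqrt{D_T}))$, where $D_T$ measures gradient variation along the trajectory. Wan, Zhang and Song [2] removed $D_T$. With a line search that reads the Frank-Wolfe gap, they also obtained $\mathcal O(\sqrt{T(1+V_T)})$ without knowing $V_T$. These are the best guarantees we know for such feedback, and we know of no earlier matching lower bounds.

Existing lower bounds have other causes. The rates of Besbes, Gur and Zeevi [3] come from observation noise. The oracle bounds of Jaggi [5] and Lan [6], and recent $\Omega(T^{3/4})$ bounds on static regret [7], [8], restrict access to a high-dimensional feasible set. The bounds of [9], [10] concern particular Frank-Wolfe iterations. Partial first-order oracles of other kinds are studied offline in [11]. Here there is no observation noise, the set is known, and the learner is arbitrary. In Theorems 1–3 the set is also fixed as $T$ grows.

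We borrow several ideas. Theorem 1 uses a resisting oracle [12]. Algorithm 2 combines minimization over a contracted set [13] with the center-of-gravity method [12]. Lemma 3 is related in spirit to the confounding of complementarity with correlated tastes in discrete choice [15]. Theorem 4 uses the sparsity argument of [5], and its form resembles Pareto bounds for model selection [16].

**Contributions:** Let $V$ be a bound on $V_T$.

- We prove that $\sqrt{TV}$ is optimal for deterministic learners on every polytope of dimension at least two, and we characterize the norm balls on which it is optimal (Sec. III).
- We prove the same bound for randomized learners against fixed loss sequences, already in dimension three (Sec. III-A).
- We determine, up to constants, the best tradeoff in high dimension when $V$ is unknown. Constant step sizes attain all of it, so the linear dependence on $V_T$ in [1] is forced by the information that algorithm uses (Sec. III-B).

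Sec. II defines the feedback and the algorithms, Sec. III gives the analysis, Sec. IV treats common feasible sets, and Sec. V concludes.

## II. Frank-Wolfe Method

For $g\in\mathbb R^n$, let $\mathrm v(g)$ be the minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$. If there are several, take the lexicographically largest. We call $\mathrm v(g)$ a vertex even when $\mathcal X$ is not a polytope.

> **Algorithm 1** Online Frank-Wolfe (OFW) [1], without momentum
>
> 1. **Require** $\gamma\in(0,1]$ and $x_1\in\mathcal X$.
> 2. In round $t$, play $x_t$ and observe $v_t=\mathrm v(\nabla F_t(x_t))$.
> 3. Set $x_{t+1}=(1-\gamma)x_t+\gamma v_t$.

### A. Vertex Feedback

A *vertex learner* knows $\mathcal X$ and $T$, and selects $x_t\in\mathcal X$ as an arbitrary, possibly randomized, function of $v_1,\dots,v_{t-1}$. It need not stay in the convex hull of the observed vertices. We also consider two extensions.

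- With *gap feedback*, the learner additionally observes $\langle\nabla F_t(x_t),x_t-v_t\rangle$. This includes the line-search method of [2].
- With *momentum*, the learner selects $\rho_t\in(0,1]$ along with $x_t$ and observes $\mathrm v(d_t)$, where $d_0=0$ and $d_t=(1-\rho_t)d_{t-1}+\rho_t\nabla F_t(x_t)$. This includes Algorithm 1 of [1] with exact gradients and any parameters.

**Example 1.** On an $\ell_1$ ball, $v_t$ gives the index and sign of the partial derivative of largest magnitude. On a nuclear-norm ball, it gives the top singular vectors of the gradient without the singular value. In routing, where the gradient lists link delays, it gives the fastest route without any travel times.

### B. Smooth Feasible Sets

A convex body is *smooth* if each boundary point has a unique supporting hyperplane. In that case, the inner unit normal $\nu_t$ at $v_t$ satisfies $\nabla F_t(x_t)=\|\nabla F_t(x_t)\|\nu_t$. The vertex thus reveals the direction of the gradient, and

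$$
\langle\nu_t,z-x_t\rangle\ge0\quad\Longrightarrow\quad F_t(z)\ge F_t(x_t). \tag{2}
$$

Algorithm 2 uses these cuts. In it, $\nu$ denotes the most recently observed normal.

> **Algorithm 2** Contracted Cutting Planes
>
> **Require** $\gamma\in(0,1]$ and an anchor $y\in\mathcal X$. Set $M=\lceil3n\log(4/\gamma)\rceil$ and $k=\lceil\log_2(12M/\gamma)\rceil$. Repeat the following epoch of $N=1+M+(M-1)k$ rounds.
>
> 1. Play $y$. Set $K=\{z\in(1-\gamma)y+\gamma\mathcal X:\langle\nu,z-y\rangle\le0\}$. If $K$ has no interior, play $y$ for the rest of the epoch and keep it as the anchor.
> 2. Set $C=K$. For $i=1,\dots,M$, play the centroid $z_i$ of $C$ and intersect $C$ with $\{z:\langle\nu,z-z_i\rangle\le0\}$.
> 3. Set $p=z_1$. For $i=2,\dots,M$, bisect the segment $[p,z_i]$ $k$ times, then let $p$ be the midpoint of what remains. Each bisection plays the current midpoint $x$ and keeps a closed half on which $\langle\nu,\cdot-x\rangle\le0$.
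> 4. Set $y=p$.

## III. Dynamic Regret Analysis

The following assumptions hold throughout.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^n$ is convex and compact, with nonempty interior and diameter $D$.*

**Assumption 2.** *Each $F_t:\mathbb R^n\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and satisfies $\max_{\mathcal X}F_t-\min_{\mathcal X}F_t\le D^2$.*

The constants in Assumption 2 are a normalization, since rescaling the losses does not change the vertices. For a given learner, let $R(V)$ be the supremum of $\mathbb E[\mathbf{Reg}_T^D]$ over fixed loss sequences that satisfy Assumption 2 and $V_T\le V$.

**Lemma 1** ([2, Thm. 1]). *Algorithm 1 satisfies*

$$
R(V)\le\frac{D^2+2V}{\gamma}+\frac{\gamma D^2T}{2}. \tag{3}
$$

For $1\le V\le T$, the choice $\gamma=\sqrt{V/T}$ gives $\mathcal O(\sqrt{TV})$. Table I compares this with our results.

| Reference | Feedback | Set | Learner | Dynamic regret |
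|---|---|---|---|---|
| [1], [2] | vertex | any | OFW | $\mathcal O(\gamma T+V/\gamma)$ |
| [2] | vertex, gap | any | line search | $\mathcal O(\sqrt{TV})$ |
| Thm. 1 | vertex, gap | $\mathcal X-\mathcal X$ not smooth | any deterministic | $\Omega(\sqrt{TV})$ |
| Thm. 2 | vertex | fixed, smooth | Algorithm 2 | $\tilde{\mathcal O}(T^{1/3}V^{2/3})$ |
| Thm. 3 | vertex | Assumption 3 | any | $\Omega(\sqrt{TV})$ |
| Thm. 4 | vertex, momentum | $\ell_1$ ball, $n\ge8T^3$ | any with $R(1)=\mathcal O(\sqrt T)$ | $\Omega(\min\{T,\sqrt T\,V\})$ |

TABLE I: Earlier guarantees and the present results, for $1\le V\le T$.

**Theorem 1.** *Suppose that $\mathcal X-\mathcal X$ is not smooth. There is $c>0$, depending only on $\mathcal X$, such that every deterministic vertex learner, even with gap feedback, satisfies*

$$
R(V)\ge c\sqrt{TV}\qquad\text{for all }0<V\le T. \tag{4}
$$

The hard losses form a valley whose floor has slope $\pm\epsilon$. A ripple of height $\mathcal O(\epsilon^2)$ hides the sign of this slope.

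*Proof.* Translate $\mathcal X$ so that $0$ is interior. By hypothesis, there are linearly independent $p,q$ of length $1/2$ whose linear functions have a common maximizer on $\mathcal X-\mathcal X$. They therefore have a common minimizer and a common maximizer on $\mathcal X$.

Let $u=(p+q)/2$ and $w=(p-q)/2$, which are nonzero and orthogonal. Put $v^+=\mathrm v(u)$ and $v^-=\mathrm v(-u)$. Every strictly positive combination of $p$ and $q$ has the same minimizers, namely their common ones, and likewise for maximizers. Hence

$$
\mathrm v(\lambda u+\mu w)=v^{\operatorname{sgn}\lambda}\qquad\text{whenever }|\lambda|>|\mu|. \tag{5}
$$

Moreover, for $x\in\mathcal X$, the numbers $\langle p,x-v^\pm\rangle$ and $\langle q,x-v^\pm\rangle$ never have opposite signs. So

$$
|\langle w,x-v^\pm\rangle|\le|\langle u,x-v^\pm\rangle|. \tag{6}
$$

Let $\epsilon=c_0\sqrt{V/T}$, where $c_0>0$ is small and depends only on $\mathcal X$. Run the learner on the following prescribed feedback. When it plays $x_t$, let $h_t=\langle u,x_t\rangle$ and let $\sigma_t$ be the sign of $h_t$, with $\sigma_t=1$ at zero. Return the vertex $v_t=v^{\sigma_t}$ and the gap

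$$
(h_t+3\epsilon\sigma_t)\langle u,x_t-v_t\rangle. \tag{7}
$$

This fixes $x_1,\dots,x_T$. We now give two loss sequences that both produce this feedback.

Since $\langle u,v^+\rangle<0<\langle u,v^-\rangle$, the ratio $\kappa_t=\langle w,x_t-v_t\rangle/\langle u,x_t-v_t\rangle$ is well defined, and $|\kappa_t|\le1$ by (6). For $\theta\in\{\pm1\}$, let $\lambda_t=\epsilon(3\sigma_t-\theta\kappa_t)$. It has sign $\sigma_t$ and magnitude in $[2\epsilon,4\epsilon]$. Define

$$
F_t(x)=\tfrac12\langle u,x\rangle^2+4\epsilon\lambda_t\sin\frac{\langle u,x-x_t\rangle}{4\epsilon}+\theta\epsilon\langle w,x\rangle. \tag{8}
$$

The Hessian lies between $0$ and $2uu^\top$. The oscillation on $\mathcal X$ is at most $D^2/8+32\epsilon^2+\epsilon D/2$, and $V_T\le32\epsilon^2T$. For small $c_0$, Assumption 2 holds and $V_T\le V$.

We have $\nabla F_t(x_t)=(h_t+\lambda_t)u+\theta\epsilon w$. By (5), its vertex is $v_t$. Its gap is $(h_t+\lambda_t+\theta\epsilon\kappa_t)\langle u,x_t-v_t\rangle$, which equals (7). The learner therefore plays the same actions for both values of $\theta$.

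Fix $r>0$ with $\pm rw\in\mathcal X$. Then

$$
F_t(x_t)-F_t(-\theta rw)\ge\theta\epsilon\langle w,x_t\rangle+\epsilon r\|w\|^2-16\epsilon^2.
$$

Choose $\theta$ so that $\theta\sum_t\langle w,x_t\rangle\ge0$. If $c_0\le r\|w\|^2/32$, the regret is at least $\epsilon r\|w\|^2T/2$. ∎

On a smooth set the direction of the gradient cannot be hidden. The following descent property is proved in Appendix A.

**Lemma 2.** *Let $\mathcal X$ be smooth. In epoch $j$ of Algorithm 2, let $r_j$ be the suboptimality of the anchor for the first loss. Let $\beta_j$ be the loss variation from that round to the first round of the next epoch, or to round $T$ in the last epoch. Each round of epoch $j$ has regret at most $r_j+\gamma^2D^2/2+2\beta_j$, and*

$$
r_{j+1}\le(1-\gamma/2)r_j+\gamma^3D^2/4+5\beta_j. \tag{9}
$$

**Theorem 2.** *If $\mathcal X$ is smooth, Algorithm 2 satisfies*

$$
R(V)\le\gamma^2D^2T+\frac N\gamma(2D^2+12V). \tag{10}
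$$

*For fixed $\mathcal X$ and $1\le V\le T$, the choice $\gamma=(V/T)^{1/3}$ gives $R(V)=\mathcal O(T^{1/3}V^{2/3}\log^2(2T/V))$.*

*Proof.* There are $J$ epochs, with $(J-1)N\le T$. Sum (9), using $r_1\le D^2$ and $\sum_j\beta_j\le V$, to obtain

$$
\sum_{j=1}^Jr_j\le\frac2\gamma(D^2+5V)+(J-1)\frac{\gamma^2D^2}2.
$$

By Lemma 2, the regret is at most $N\sum_jr_j+\gamma^2D^2T/2+2NV$. This gives (10). For fixed $n$, we have $N=\mathcal O(\log^2(2/\gamma))$. ∎

A norm ball satisfies $\mathcal X-\mathcal X=2\mathcal X$, so Lemma 1 and Theorems 1–2 yield a characterization.

**Corollary 1.** *Let $\mathcal X$ be the unit ball of a norm on $\mathbb R^n$. The minimax dynamic regret of deterministic vertex learners is $\Theta(\sqrt{TV})$ over the range $1\le V\le T$ if and only if $\mathcal X$ is not smooth.*

Algorithm 2 and its analysis apply to any $\mathcal X$ if the direction $\nu_t$ is observed directly. On a fixed polygon, seeing the vertex in place of this direction therefore costs a polynomial factor in $T/V$.

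### A. Regret Analysis for Randomized Learners

The ripple in (8) is placed at the learner's action, so that proof does not apply when the losses are fixed before a random action is drawn. A learner might hope to find the valley floor by random search. We show that this does not help when the set contains a suitable tetrahedron. We write the vertices of that tetrahedron as $(a,b,ab)$, with $a,b\in\{\pm1\}$.

**Assumption 3.** *There are affine maps $A:\mathbb R^n\to\mathbb R^3$ and $\ell:\mathbb R^n\to\mathbb R$, with $\ell\ge0$ on $\mathcal X$, and four points $p_{a,b}\in\mathcal X$ with $A(p_{a,b})=(a,b,ab)$ and $\ell(p_{a,b})=0$. Whenever $\|g\|_\infty\le4$ and $(a,b)$ uniquely minimizes $g_1a+g_2b+g_3ab$, the point $p_{a,b}$ uniquely minimizes $\ell+\langle g,A(\cdot)\rangle$ on $\mathcal X$.*

A tetrahedron satisfies Assumption 3 with $\ell=0$. Further examples are in Sec. IV.

Given $\eta>0$ and $\theta\in\{\pm1\}$, define the *label* of $g\in\mathbb R^2$ by

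$$
\Lambda_\theta(g)=\arg\min_{a,b\in\{\pm1\}}\ \big(g_1a+g_2b+\theta\eta\,ab\big). \tag{11}
$$

The next lemma, proved in Appendix B, says that a random convex perturbation of a quadratic can conceal $\theta$ exactly.

**Lemma 3.** *There are absolute constants $\eta\in(0,1/16]$ and $C_0$ with the following property. For every $S\ge4$, there are random convex functions $\Phi^+,\Phi^-:\mathbb R^2\to\mathbb R$ with $2$-Lipschitz gradients such that:*

1. *$\mathbb E\sup_y\big|\Phi^\theta(y)-\tfrac12\|y\|^2\big|\le C_0$;*
2. *$\|\nabla\Phi^\theta(y)\|_\infty\le4S$ whenever $\|y\|_\infty\le S$;*
3. *for every $y$ with $\|y\|_\infty\le S$, the label $\Lambda_\theta(\nabla\Phi^\theta(y))$ is almost surely unique, and its law does not depend on $\theta$.*

**Theorem 3.** *Under Assumption 3, there is $c>0$, depending only on $\mathcal X$, such that every randomized vertex learner satisfies*

$$
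R(V)\ge c\sqrt{TV}\qquad\text{for all }0<V\le T. \tag{12}
$$

*Proof.* Write $A(x)=(h(x),s(x))\in\mathbb R^2\times\mathbb R$, and let $H\ge1$ bound $\|A(x)\|_\infty$ on $\mathcal X$. Let $\delta=c_0\sqrt{V/T}$ with $c_0\le1/4$, and apply Lemma 3 with $S=H/\delta$. Draw $\theta$ uniformly from $\{\pm1\}$, then draw independent copies $\Phi_1,\dots,\Phi_T$ of $\Phi^\theta$. Set

$$
F_t(x)=\kappa\Big[\delta^2\Phi_t\big(h(x)/\delta\big)+\theta\eta\delta\,s(x)+H\ell(x)\Big]. \tag{13}
$$

At $x\in\mathcal X$, the gradient of $F_t$ is $\kappa H$ times the gradient of the affine function $\ell+\langle g,A(\cdot)\rangle$, where

$$
g=\frac\delta H\big(\nabla\Phi_t(h(x)/\delta),\ \theta\eta\big),\qquad\|g\|_\infty\le4.
$$

In particular, the bracket in (13) has a gradient bounded on $\mathcal X$ in terms of $\mathcal X$ alone. The same is true of its smoothness constant. So some $\kappa\in(0,1]$, depending only on $\mathcal X$, ensures Assumption 2.

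By Assumption 3, the observed vertex is almost surely the point $p_{a,b}$ indexed by $\Lambda_\theta(\nabla\Phi_t(h(x_t)/\delta))$. Given $\theta$, the past and $x_t$, its law depends only on $x_t$, by Lemma 3. By induction, the learner's actions are independent of $\theta$. Thus $\mathbb E[\theta s(x_t)]=0$.

Let $W_t=\sup_y|\Phi_t(y)-\frac12\|y\|^2|$. Since $V_T\le2\delta^2\sum_tW_t$, Markov's inequality shows that the event $G=\{V_T\le V\}$ fails with probability at most $2C_0c_0^2$.

The point $z=(p_{1,-\theta}+p_{-1,\theta})/2$ satisfies $A(z)=(0,0,-\theta)$ and $\ell(z)=0$. Hence

$$
F_t(x_t)-F_t(z)\ge\kappa\big[\eta\delta(1+\theta s(x_t))-2\delta^2W_t\big].
$$

The losses are independent of the learner's randomness, and $|1+\theta s(x_t)|\le1+H$. Therefore

$$
R(V)\ge\mathbb E\big[\mathbf{Reg}_T^D\mathbf 1_G\big]\ge\kappa T\Big[\eta\delta\big(1-2(1+H)C_0c_0^2\big)-2C_0\delta^2\Big].
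$$

Since $\delta\le c_0$, this is at least $\kappa\eta\delta T/2$ for small $c_0$. ∎

### B. Unknown Variation and Constant Step Sizes

Theorems 1 and 3 allow the learner to know $V$. When $V$ is unknown, (3) offers a tradeoff: a smaller step lowers the regret under mild drift and raises it under strong drift. The next result, proved in Appendix C, shows that adapting to the observed vertices cannot avoid this tradeoff.

**Theorem 4.** *Let $\mathcal X$ be the unit $\ell_1$ ball in dimension $n\ge8T^3$. Every randomized vertex learner, even with momentum, satisfies*

$$
R(V)+1\ge2^{-16}\min\Big\{T,\ \frac{TV}{R(1)+1}\Big\}\qquad\text{for all }V\ge1. \tag{14}
$$

**Corollary 2.** *For every learner in Theorem 4, there is a single step size $\gamma$ such that, for all $V\ge1$, the worst-case regret of Algorithm 1 is at most an absolute constant times $R(V)+1$.*

*Proof.* Let $\bar R=R(1)+1\le R(V)+1$. Here $D=2$, so no learner has regret above $4T$. This settles the case $\bar R\ge T$. Otherwise, take $\gamma=\bar R/T$. By (3), the regret of Algorithm 1 is at most $2\bar R+6\min\{T,TV/\bar R\}$. Now apply (14). ∎

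In particular, a vertex learner with $R(1)=\mathcal O(\sqrt T)$ has linear regret at $V=\sqrt T$. The line search of [2] has the same guarantee at $V=1$ and regret $\mathcal O(T^{3/4})$ at $V=\sqrt T$. Its improvement over [1] therefore cannot be obtained from the vertices alone.

## IV. Examples

**Polytopes:** If $\mathcal X$ is a polytope of dimension at least two, so is $\mathcal X-\mathcal X$, and Theorem 1 applies. Theorem 3 applies whenever some face is a tetrahedron. To see this, let $A$ map that face onto the tetrahedron of Assumption 3. Let $\ell$ be a large multiple of an affine function that is nonnegative on $\mathcal X$ and vanishes there exactly on the face. This covers simplices with at least four vertices and $\ell_1$ balls with $n\ge4$.

**Balls of $\ell_p$ norms:** For fixed $n\ge2$, Corollary 1 shows that the deterministic minimax regret is $\Theta(\sqrt{TV})$ exactly when $p\in\{1,\infty\}$.

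**Nuclear-norm balls:** These are the feasible sets in both experiments of [1]. Take radius one and at least four rows and columns. Enumerate the sign pairs as $(a_i,b_i)$, and set

$$
A(X)=\sum_{i=1}^4X_{ii}(a_i,b_i,a_ib_i),\qquad \ell(X)=13\Big(1-\sum_{i=1}^4X_{ii}\Big),\qquad p_{a_i,b_i}=e_ie_i^\top.
$$

The diagonal of $X$ has $\ell_1$ norm at most $\|X\|_*$, so $\ell\ge0$. For $\|g\|_\infty\le4$, the gradient of $\ell+\langle g,A(\cdot)\rangle$ is diagonal, and its nonzero entries are the four negative numbers $g_1a_i+g_2b_i+g_3a_ib_i-13$. The linear program selects the most negative one, so Assumption 3 holds. Tuned OFW is thus minimax optimal, up to a constant, among all vertex learners on this set.

## V. Conclusions and Future Work

On a tetrahedron or a nuclear-norm ball, no memory, computation or randomization extracts a better worst-case rate from the Frank-Wolfe vertices than constant-step averaging does. On a high-dimensional $\ell_1$ ball, the constant step sizes also attain the best tradeoff between mild and strong drift. On smooth sets the vertex determines the gradient direction, and a faster rate is possible.

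Theorems 1 and 3 do not cover momentum, and none of the lower bounds covers learners that read the whole gradient or make several queries per round. Algorithm 2 shows what the information permits, but we claim neither efficiency nor an optimal exponent for it. We leave open whether randomization helps on polygons or cubes, and whether the tradeoff of Theorem 4 persists in fixed dimension.

## Appendix A: Proof of Lemma 2

Drop the index $j$, and let $F$ be the first loss of the epoch. Every loss in the epoch, and the first loss $F'$ of the next, is within $\beta$ of $F$ on $\mathcal X$.

If $K$ has no interior, then $\langle\nu,x-y\rangle\ge0$ for all $x\in\mathcal X$. By (2), $r=0$, and both claims follow. Assume from now on that $K$ has interior.

By smoothness of $F$ and the definition of $K$,

$$
F\le U:=F(y)+\gamma^2D^2/2\qquad\text{on }K.
$$

All actions of the epoch lie in $K$, which proves the per-round bound.

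Let $m=\min_KF$, attained at $z^\star$, and let $\Gamma=U-m\ge\gamma^2D^2/2$. We claim that

$$
m\le F(y)-\gamma r. \tag{15}
$$

This is clear if $r=0$, since $y\in K$. Otherwise, let $x^\star$ minimize $F$ on $\mathcal X$. The point $(1-\gamma)y+\gamma x^\star$ has value at most $F(y)-\gamma r<F(y)$, so it belongs to $K$ by (2).

*Step 2 of the epoch.* Grünbaum's theorem [14] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^M<(\gamma/4)^n$, some point of $z^\star+\frac\gamma4(K-z^\star)$ is cut away. By convexity, its value under $F$ is at most $m+\gamma\Gamma/4$. By (2),

$$
\min_iF(z_i)\le m+\gamma\Gamma/4+2\beta. \tag{16}
$$

*Step 3 of the epoch.* Track the minimum of the current loss over the current segment (or the point $p$) together with the unprocessed points $z_i$. Opening a new segment cannot increase this quantity. Neither can a bisection, by (2). Changing the loss, from $F$ through to $F'$, increases it by at most $\beta$ in total.

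It remains to bound the cost of replacing a segment by its midpoint. Parameterize the original segment $[p,z_i]\subset K$ by $[0,1]$. Its endpoint values under any loss of the epoch differ by at most $\Gamma+2\beta$. By the mean value theorem and smoothness, the slope of that loss along the segment has magnitude at most $\Gamma+2\beta+\gamma^2D^2\le3\Gamma+2\beta$. All the replacements together therefore cost at most

$$
M2^{-k}(3\Gamma+2\beta)\le\gamma\Gamma/4+\beta.
$$

Combining this with (16) and then (15), the new anchor $y'$ satisfies

$$
F'(y')\le(1-\gamma/2)m+(\gamma/2)U+4\beta\le F(y)-\gamma r/2+\gamma^3D^2/4+4\beta.
$$

Subtracting $\min_{\mathcal X}F'\ge\min_{\mathcal X}F-\beta$ gives (9). ∎

## Appendix B: Proof of Lemma 3

We first confine the effect of $\theta$ on the labels to a region of small area. We then translate the picture at random and cancel that effect with three random bumps.

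We use the following consequence of (11), and its counterpart with the coordinates exchanged:

$$
|g_2|>\eta\ \Longrightarrow\ b=-\operatorname{sgn}g_2\ \text{ and $a$ minimizes }(g_1-\theta\eta\operatorname{sgn}g_2)\,a. \tag{17}
$$

In particular, a coordinate of magnitude above $\eta$ affects the label only through its sign.

*Step 1: Templates.* Let $\tau$ be the odd function whose derivative equals $1$ on $[0,\frac12]$, decreases linearly to $0$ on $[\frac12,\frac32]$, and vanishes afterward. Then $|\tau|,|\tau'|\le1$, the derivative is $1$-Lipschitz, and $\tau(z)=\operatorname{sgn}z$ for $|z|\ge\frac32$.

Fix a $C^\infty$ function $\chi$ supported in $(-\frac12,\frac12)^2$ such that

$$
\|\nabla\chi\|,\ \|\nabla^2\chi\|\le\tfrac18,\qquad\partial_1\chi(0,\cdot)\le0,\qquad\partial_1\chi(0,0)<0.
$$

For example, take $-u_1$ times a small nonnegative bump. The set $P=\{u:0\le u_1<-\partial_1\chi(u)\}$ has area $\mu\in(0,1]$. Put $\eta=\mu e^{-8}/64$. For $\zeta\in\{0,1\}^3$, define

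$$
\psi_{\theta,\zeta}(u)=\theta\eta\,\tau(u_1)\tau(u_2)+\zeta_1\chi(u_1,u_2-3)+\zeta_2\chi(u_1,u_2+3)+\zeta_3\chi(u_2,u_1-3).
$$

The three bumps have disjoint supports. Thus $\psi_{\theta,\zeta}$ is bounded, its partial derivatives have magnitude at most $3/16$, and its gradient is $\frac14$-Lipschitz.

Let $L_{\theta,\zeta}(u)\in\mathbb R^4$ be the indicator vector of the label of $g=u+\nabla\psi_{\theta,\zeta}(u)$. Ties in (11) occur on finitely many lines, and $u\mapsto g$ is bi-Lipschitz. So the label is unique for almost every $u$. The identities in Step 2 hold almost everywhere.

*Step 2: Labels of the templates.* Let $L_*(u)$ be the indicator vector of $(-\operatorname{sgn}u_1,-\operatorname{sgn}u_2)$. First take $\zeta=0$.

- If $|u_1|,|u_2|>2\eta$, then each $g_i$ has the sign of $u_i$ and magnitude above $\eta$. So $L_{\theta,0}(u)=L_*(u)$.
- If $|u_2|\ge2$ and $|u_1|\le\frac12$, then $g=(u_1+\theta\eta\operatorname{sgn}u_2,\ u_2)$. By (17), again $L_{\theta,0}(u)=L_*(u)$. The same holds with the coordinates exchanged.

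Hence $L_{\theta,0}=L_*$ outside the set

$$
Z=\{u:\|u\|_\infty<2,\ \min_i|u_i|\le2\eta\},
$$

which has area at most $32\eta$.

Write $[a,b]$ for the indicator vector of the label $(a,b)$, and put

$$
n_1=[+,-]-[-,-],\qquad n_2=[+,+]-[-,+],\qquad n_3=[-,+]-[-,-].
$$

These are the edges of a path through all four labels. Any difference of two indicator vectors is therefore a combination of them with coefficients in $\{0,\pm1\}$. So $L_{\theta,0}-L_*=\sum_jE_{\theta,j}n_j$ for functions with $|E_{\theta,j}|\le\mathbf 1_Z$.

Now switch on the first bump. On its support, (17) gives $b=-1$, and $a=+1$ exactly when $u_1+\partial_1\chi(u_1,u_2-3)<0$. This expression is strictly increasing in $u_1$ and nonpositive at $u_1=0$. So the bump changes the label from $(-,-)$ to $(+,-)$ on a translate of $P$, and changes nothing else. The other two bumps act in the same way along $n_2$ and $n_3$. Consequently,

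$$
L_{\theta,\zeta}=L_*+\sum_{j=1}^3\big(E_{\theta,j}+\zeta_jB_j\big)n_j, \tag{18}
$$

where each $B_j$ is the indicator of a set of area $\mu$ that does not depend on $\theta$. All the $E_{\theta,j}$ and $B_j$ vanish for $\|u\|\ge4$.

*Step 3: Exact cancellation.* Let $f(y)=c_fe^{-\|y\|}$, where $c_f$ makes

$$
q=f*B_1*B_2*B_3
$$

a probability density. This density is positive and has exponential tails. For $\|u\|\le4$, we have $e^{-4}f(y)\le f(y-u)\le e^4f(y)$. By the choice of $\eta$,

$$
|f*E_{\theta,j}|\le32\eta e^4f=\tfrac12\mu e^{-4}f\le\tfrac12f*B_j. \tag{19}
$$

With $\{j,j',j''\}=\{1,2,3\}$, define

$$
q_{\theta,j}=\tfrac12q-f*E_{\theta,j}*B_{j'}*B_{j''}.
$$

Convolving (19) with $B_{j'}*B_{j''}$ shows that $0\le q_{\theta,j}\le q$. Commutativity of convolution gives

$$
q*E_{\theta,j}+q_{\theta,j}*B_j=\tfrac12\,q*B_j. \tag{20}
$$

Draw $\omega$ with density $q$. Given $\omega$, draw the bits $\zeta_j$ independently, with $\mathbb P(\zeta_j=1\mid\omega)=q_{\theta,j}(\omega)/q(\omega)$. By (18) and (20), for every $y$,

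$$
\mathbb E\,L_{\theta,\zeta}(y-\omega)=(q*L_*)(y)+\frac12\sum_{j=1}^3(q*B_j)(y)\,n_j. \tag{21}
$$

The right side does not depend on $\theta$.

*Step 4: Translating at bounded cost.* Translating the quadratic itself would change it by an unbounded amount, so we translate it only locally. Let $\bar\omega$ be $\omega$ with each coordinate clipped to $[-2S,2S]$. Put $u=y-\bar\omega$ and $m_i=2+2|\bar\omega_i|$, and define

$$
\Phi^\theta(y)=\tfrac12\|y\|^2-\sum_{i=1}^2\bar\omega_im_i\,\tau(u_i/m_i)+\psi_{\theta,\zeta}(u). \tag{22}
$$

Then $\partial_i\Phi^\theta=G_i+\partial_i\psi_{\theta,\zeta}(u)$, where $G_i=y_i-\bar\omega_i\tau'(u_i/m_i)$. As a function of $y_i$, $G_i$ has slope in $[\frac12,\frac32]$. So $\Phi^\theta$ is convex with a $2$-Lipschitz gradient.

The deviation of $\Phi^\theta$ from $\frac12\|y\|^2$ is at most $\sum_i|\omega_i|(2+2|\omega_i|)+\sup|\psi_{\theta,\zeta}|$, which proves claim 1. For $\|y\|_\infty\le S$, we have $|\partial_i\Phi^\theta|\le3S+1\le4S$, which proves claim 2.

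For claim 3, note that $G_i=u_i$ when $|u_i|\le1$. When $|u_i|>1$, both $G_i+\partial_i\psi_{\theta,\zeta}$ and $u_i+\partial_i\psi_{\theta,\zeta}$ have the sign of $u_i$ and magnitude above $\eta$. By (17), the label of $\nabla\Phi^\theta(y)$ is therefore the template label at $y-\bar\omega$.

Finally, suppose that $\|y\|_\infty\le S$ and that some coordinate of $\omega$ was clipped. Then $y-\omega$ and $y-\bar\omega$ have the same signs, and both have norm at least $4$. Almost surely they lie off the axes, and by Step 2 they have the same unique label. So the law of the label of $\nabla\Phi^\theta(y)$ is given by (21). ∎

## Appendix C: Proof of Theorem 4

The learner will see a new vertex in every round, and will be unable to tell whether the old vertices are still good.

*A reference run.* Split the first $8T^3$ coordinates into $T$ consecutive groups of size $8T^2$. Draw $i_t$ uniformly from group $t$, independently over $t$. Run the learner on the prescribed feedback $e_{i_1},\dots,e_{i_T}$, and call its actions $x_t$.

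Let $\alpha=1/(4T)$, and let $G$ be the event that $x_t(i_s)\le\alpha$ for all $s\ge t$ and all $t$. Since $x_t$ is independent of $i_t,\dots,i_T$ and $\|x_t\|_1\le1$,

$$
\mathbb E\sum_{s\ge t}|x_t(i_s)|\le\frac1{8T^2}.
$$

Markov's inequality and a union bound over $t$ give $\mathbb P(G)\ge1/2$.

*The losses.* Fix $\Delta\in[0,1]$ and an integer $m\in[1,T]$. Partition the rounds into $\lfloor T/m\rfloor$ consecutive blocks with lengths in $[m,2m]$. Let $y_t$ vanish outside $\{i_1,\dots,i_T\}$, and set

$$
y_t(i_s)=\begin{cases}1+\alpha,&s\ge t,\\ 1,&s<t\text{ and $s$ is in the block of }t,\\ 1-\Delta,&s\text{ is in an earlier block.}\end{cases}
$$

Define

$$
F_t(x)=\tfrac12Q(x)-\langle y_t,x\rangle,\qquad Q(x)=\sum_i\big(x(i)-\alpha\big)_+^2. \tag{23}
$$

These losses satisfy Assumption 2 with $D=2$. Their variation is

$$
V_T=\sum_{t\ge2}\|y_t-y_{t-1}\|_\infty\le\tfrac14+\Delta T/m. \tag{24}
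$$

*The feedback.* We claim that on $G$ the true run equals the reference run, for every $\Delta$ and $m$. Suppose that the actions agree through round $t$. For each $r\le t$, the entries of $\nabla F_r(x_r)$ at $i_r,\dots,i_T$ equal $-(1+\alpha)$, and all other entries lie in $[-1,1]$.

The vector $d_t$ is a nonnegative combination of these gradients with positive weight on the last. Its entries of largest magnitude are therefore exactly those at $i_t,\dots,i_T$, and they are negative. The lexicographic rule returns $e_{i_t}$, which proves the claim. (Without momentum, ties can be avoided altogether by giving the bonus $\alpha$ only to $i_t$.)

*The regret.* Work on $G$. Let $\pi_t$ be the sum of $x_t(i_s)_+$ over all $s$ in the current and later blocks. Only the current block, which has at most $2m$ coordinates, can contribute entries above $\alpha$. By Cauchy–Schwarz and $\sqrt z\le\frac14+z$,

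$$
\pi_t\le T\alpha+\sqrt{2mQ(x_t)}\le\tfrac12+2mQ(x_t).
$$

Also, $\langle y_t,x_t\rangle\le\alpha+1-\Delta+\Delta\pi_t$. The average of the $e_{i_s}$ over the current block has loss at most $1/(2m)-1$. With $\Sigma=\sum_tQ(x_t)$, it follows that

$$
\mathbf{Reg}_T^D\ge\frac\Sigma2+\Delta\Big(\frac T2-2m\Sigma\Big)-\frac14-\frac T{2m}\qquad\text{on }G. \tag{25}
$$

Neither $\Sigma$ nor $G$ depends on $\Delta$ or $m$, and the regret is nonnegative off $G$.

Let $\bar R=R(1)+1$. First take $\Delta=0$ and $m=T$. Then $V_T\le1$, and (25) gives

$$
\mathbb E[\Sigma\mathbf 1_G]\le2\bar R. \tag{26}
$$

Now let $V\ge1$, so that $\bar R\le R(V)+1$. If $\bar R>T/32$, then (14) is immediate. Otherwise, take

$$
m=\Big\lfloor\frac T{32\bar R}\Big\rfloor,\qquad\Delta=\min\Big\{1,\frac V{128\bar R}\Big\}.
$$

Then $T/m\le64\bar R$, so (24) gives $V_T\le\frac14+\frac V2\le V$. By (25), (26) and $\mathbb P(G)\ge1/2$,

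$$
R(V)\ge\Delta\Big(\frac T4-4m\bar R\Big)-\frac14-32\bar R\ge\frac{\Delta T}8-33\bar R.
$$

Hence $34(R(V)+1)\ge\Delta T/8\ge2^{-10}\min\{T,TV/\bar R\}$, which implies (14). ∎
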